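\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\St}{\mathrm{St}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\allowdisplaybreaks

\begin{document}
\title{The duality gap of the trace ratio problem with two weight matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Xia proved strong duality for a reformulation of the generalized trace ratio problem, whose numerator and denominator share one weight matrix. We allow two different weights. We find all linear spaces of weights for which the matrix S-lemma is valid, and hence all pairs of weights for which the duality gap always vanishes. For arbitrary weights and a positive semidefinite numerator, we prove that the dual value is at most $O(p)$ times the primal value, where $p$ is the number of columns of the variable. This order cannot be improved.

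\medskip\noindent
\textbf{Keywords} Trace ratio problem $\cdot$ Stiefel manifold $\cdot$ Matrix S-lemma $\cdot$ Approximate S-lemma $\cdot$ Lagrangian duality

\noindent
\textbf{Mathematics Subject Classification} 90C22 $\cdot$ 90C26 $\cdot$ 90C32 $\cdot$ 90C46
\end{abstract}

\section{Introduction}
We study the trace ratio problem with two weight matrices,
\[
{\rm(GTRP2)}\qquad v_P=\max_{X^TX=I_p}\ \frac{N(X)}{D(X)},\qquad
N(X)=\tr(G_2X^TBX),\quad D(X)=\tr(G_1X^TAX).
\]
Here $X\in\R^{n\times p}$ with $n\ge p$, the matrix $B$ is symmetric, and $A,G_1,G_2$ are positive definite. The case $G_1=G_2$ is the generalized trace ratio problem (GTRP), which covers the classical trace ratio, the Brockett cost function and the generalized Rayleigh quotient. Yang and Xia \cite{YX} proposed (GTRP2) as a subject for future work.

The duality gap of (GTRP) is closed in \cite{YX} by combining the redundant constraint $XX^T\preceq I_n$ of \cite{ACWY,AW} with the scaling of \cite{YX20}. The same two operations turn (GTRP2) into
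\[
{\rm(GRS2)}\qquad \sup_{X\ne0}\left\{\frac{N(X)}{D(X)}:\ \frac{X^TX-I_p}{D(X)}=0,\ \frac{XX^T-I_n}{D(X)}\preceq0\right\}.
\]
Call a pair of symmetric matrices $M$ and $W\succeq0$ a \emph{certificate} for a quadratic form $f$ if
\begin{equation}\label{cert}
f(X)+\tr(M(X^TX-I_p))+\tr(W(XX^T-I_n))\ge0\qquad\forall X\in\R^{n\times p}.
\end{equation}
The Lagrangian dual of (GRS2) is the semidefinite program
\begin{align*}
v_D&=\inf\{\mu:\ \mu D-N\text{ has a certificate}\}\\
&=\inf\{\mu:\ \mu G_1\otimes A-G_2\otimes B+M\otimes I_n+I_p\otimes W\succeq0,\ \tr M+\tr W\le0,\ W\succeq0\}.
\end{align*}
The matrix S-lemma of \cite{YX} supplies a certificate for every single term $\tr(HX^TQX)$ that is nonnegative on the Stiefel manifold. It gives $v_P=v_D$ when $G_1=G_2$.

Less is known about sums of such terms. For commuting weights, Gilman, Burer and Balzano \cite{GBB} gave sufficient conditions for tightness of the corresponding relaxation, and an example where it fails. Zhou, Chen and Xia \cite{ZCX} proved that a stronger relaxation is exact when $(n,p)=(3,2)$. Chen and Xia \cite{CX} showed that adding a rank-one linear term to a single trace term already leads to NP-hardness.

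The question has a complex counterpart in the theory of unital quantum channels. On one Hermitian matrix, every such channel agrees with a mixture of unitary conjugations \cite{LP}. On all matrices, this holds for $n=2$ and fails for $n\ge3$ \cite{LS}. For $n\ge4$ it can fail on a pair of Hermitian matrices \cite{KS}. These counterexamples do not decide what happens for prescribed weights.

When there is a gap, one looks for an approximate S-lemma in the spirit of \cite{BNR}. For a constant denominator, bounds under orthogonality constraints appear in \cite{Nem,NRV}, and a constant factor is known for positive semidefinite objectives \cite{CP}. These bounds give no control of a variable denominator.

We extend the main theorem of \cite{YX} in two ways.
\begin{itemize}
\item Theorem \ref{thm:S} lists all spaces of weights for which the matrix S-lemma holds. Theorem \ref{thm:dual} then lists all $(n,G_1,G_2)$ for which (GRS2) never has a gap. Sufficiency rests on known ideas, credited below. The new part is that every other choice of weights fails.
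\item Theorem \ref{thm:upper} gives $v_D\le1000\,p\,v_P$ for all weights when $B\succeq0$, regardless of $n$ and of all condition numbers. Theorem \ref{thm:lower} shows that no factor below $\lfloor(p-1)/2\rfloor$ is possible. So the worst ratio $v_D/v_P$ has order exactly $p$.
\end{itemize}

Section 2 treats strong duality, Section 3 treats the size of the gap, and Section 4 concludes.

\medskip\noindent
\textbf{Notation.} $\Sy^n$ is the space of real symmetric $n\times n$ matrices, and $\St(n,p)=\{X\in\R^{n\times p}:X^TX=I_p\}$. The coordinate vectors are $e_j$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The \emph{compression} of $S\in\Sy^n$ to a subspace is $V^TSV$, where the columns of $V$ are an orthonormal basis of that subspace. A space of matrices is \emph{commutative} if its elements commute pairwise. Random matrices take finitely many values, each with positive probability.

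\section{Strong Lagrangian duality for (GRS2)}
We begin with a primal description of certificates. A finite family $\cX=(X_k)$ in $\R^{n\times p}$ is called \emph{relaxed} if
\[
\sum_kX_k^TX_k=I_p,\qquad \sum_kX_kX_k^T\preceq I_n.
\]
When $n=p$, taking traces shows that the second condition is an equality. We write
\[
f[\cX]=\sum_kf(X_k),\qquad \Phi_\cX(H)=\sum_kX_kHX_k^T .
\]
One construction will be used repeatedly. Suppose that
\begin{equation}\label{columns}
P_j\succeq0,\qquad \tr P_j=1\quad(1\le j\le p),\qquad P_1+\dots+P_p\preceq I_n.
\end{equation}
If $P_j=\sum_lr_{jl}r_{jl}^T$, then the matrices $r_{jl}e_j^T$ form a relaxed family with $\Phi_\cX(e_je_j^T)=P_j$.

\begin{lemma}\label{lem:sdp}
A quadratic form $f$ has a certificate if and only if $f[\cX]\ge0$ for every relaxed family. Consequently, $v_D=\max_\cX N[\cX]/D[\cX]\ge v_P$.
\end{lemma}
\begin{proof}
Minimizing $f[\cX]$ is a semidefinite program in $Z=\sum_k{\rm vec}(X_k){\rm vec}(X_k)^T\succeq0$, with a compact feasible set. Certificates are exactly the dual feasible points of nonnegative value. If $n>p$, then $Z=I_{np}/n$ is strictly feasible, so strong duality holds and the dual optimum is attained.

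If $n=p$, the same argument applies with the second constraint written as an equality. Its multiplier $W$ can be made positive semidefinite, since $(M-tI,W+tI)$ gives the same expression in (\ref{cert}). Finally, each $X\in\St(n,p)$ is a relaxed family by itself.
\end{proof}

Fix a linear subspace $\cH\subseteq\Sy^p$ and consider the forms
\begin{equation}\label{form}
f(X)=\sum_l\tr(H_lX^TQ_lX)+\tr(CX^TX),\qquad H_l\in\cH,\quad Q_l\in\Sy^n,\quad C\in\Sy^p.
\end{equation}
The last term equals the constant $\tr C$ on $\St(n,p)$ and on relaxed families. We call $\cH$ \emph{exact on $\St(n,p)$} if for every relaxed family $\cX$ there is a random $X\in\St(n,p)$ with
\begin{equation}\label{exact}
\Phi_\cX(H)=\E\,XHX^T\qquad\forall H\in\cH.
\end{equation}
A subspace of $\Sy^n$ that is exact on $\St(n,n)$ is simply called \emph{exact}. Clearly, exactness passes to subspaces. Put
\[
\cS(\cH)=\{(H\oplus0_{n-p})+tI_n:\ H\in\cH,\ t\in\R\}.
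\]

\begin{lemma}\label{lem:exact}
The following are equivalent.
\begin{itemize}
\item[(i)] Every form (\ref{form}) that is nonnegative on $\St(n,p)$ has a certificate.
\item[(ii)] $\cH$ is exact on $\St(n,p)$.
\item[(iii)] $\cS(\cH)$ is exact.
\end{itemize}
All three fail if some form (\ref{form}) is positive on $\St(n,p)$ and vanishes on a relaxed family.
\end{lemma}
\begin{proof}
Equation (\ref{exact}) gives $f[\cX]=\E f(X)$. This proves the last assertion for (ii) and, by Lemma \ref{lem:sdp}, that (ii) implies (i). Suppose that (ii) fails, and let $(H_l)$ be a basis of $\cH$. Some tuple $(\Phi_\cX(H_l))_l$ lies outside the compact convex hull of $\{(XH_lX^T)_l:X\in\St(n,p)\}$. Strict separation gives a form (\ref{form}) that is nonnegative on $\St(n,p)$ and has $f[\cX]<0$. So (i) fails.

For the equivalence of (ii) and (iii), note that (\ref{exact}) always holds for $H=I_n$ in the square case. Taking the first $p$ columns sends orthogonal matrices onto $\St(n,p)$, and relaxed square families to relaxed families. Conversely, let $\cX$ be relaxed with $n>p$. Pad its members with zero columns and append the matrices $r_le_j^T$, $j>p$, where $\sum_lr_lr_l^T=(I_n-\Phi_\cX(I_p))/(n-p)$. This is a relaxed square family that maps $H\oplus0$ to $\Phi_\cX(H)$.
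\end{proof}

From now on $\cS$ denotes a subspace of $\Sy^n$ containing $I_n$. In the next lemma, case (a) is essentially the result of \cite{AW,YX}. Case (b) is a real version of the theorem on $2\times2$ channels in \cite{LS}. Case (c) is a real version of a lemma on three-outcome measurements in \cite{OGWA}, and uses the same rank reduction.

\begin{lemma}\label{lem:suff}
$\cS$ is exact if (a) $\dim\cS\le2$, or (b) $n=2$, or (c) $n=3$ and $\cS$ is commutative.
\end{lemma}
\begin{proof}
(a) We may assume $\cS=\spn\{I,H\}$ with $H=\Diag(h)$. Write $\Phi_\cX(H)=U\Diag(d)U^T$ with $U$ orthogonal. Then $d=Zh$, where $Z_{ij}=\sum_k(U^TX_k)_{ij}^2$ is doubly stochastic. By the Birkhoff--von Neumann theorem, $Z=\E\,\Pi$ for a random permutation matrix $\Pi$. Take $X=U\Pi$.

(b) Identify $\R^2$ with $\mathbb C$ and write $X_kz=\alpha_kz+\beta_k\bar z$. The family is relaxed exactly when
\[
\sum_k(|\alpha_k|^2+|\beta_k|^2)=1,\qquad \sum_k\bar\alpha_k\beta_k=\sum_k\alpha_k\beta_k=0.
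\]
Hence every real bilinear expression in $(\alpha_k,\beta_k)$ sums to zero over $k$. So $\Phi_\cX$ does not change if each $X_k$ is replaced by the two maps $z\mapsto\alpha_kz$ and $z\mapsto\beta_k\bar z$. Both are multiples of orthogonal maps, which gives (\ref{exact}).

(c) We may assume that $\cS$ consists of diagonal matrices. The matrices $P_j=\Phi_\cX(e_je_j^T)$ satisfy (\ref{columns}) and sum to $I_3$. It suffices to write each extreme point of this compact convex set of triples as $(\E\,x_jx_j^T)_j$ for a random orthogonal matrix $[x_1,x_2,x_3]$.

Suppose that every $P_j$ has rank at least two. Triples of symmetric matrices $\Delta_j$ supported on the ranges of the $P_j$ form a space of dimension at least $9$. The conditions $\sum_j\Delta_j=0$ and $\tr\Delta_1=\tr\Delta_2=0$ are $8$ equations. They have a nonzero solution, so $(P_j)$ is not extreme.

At an extreme point we therefore have, say, $P_1=xx^T$. Since $P_2+P_3=I-xx^T$, there are an orthonormal basis $x,y,z$ and $t\in[0,1]$ with $P_2=tyy^T+(1-t)zz^T$. Take $[x,y,z]$ with probability $t$ and $[x,z,y]$ otherwise.
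\end{proof}

To prove the converse, we need one way of lowering the dimension and three obstructions.

\begin{lemma}\label{lem:comp}
Let $\cS$ be exact, and let $E$ be the eigenspace of the largest eigenvalue of some $H\in\cS$. Suppose that either $F=E$, or $F$ is a line in $E$ and the orthogonal matrices commuting with $\cS$ act transitively on the lines in $E$. Then the compression of $\cS$ to $F^\perp$ is exact.
\end{lemma}
\begin{proof}
Given a relaxed square family $(Y_k)$ on $F^\perp$, apply (\ref{exact}) to the family formed by $I_F\oplus0$ and the matrices $0\oplus Y_k$. Every unit vector $v\in F$ satisfies $\E\,v^TXHX^Tv=\lambda_{\max}(H)$. Thus $X^TF\subseteq E$ for every value of $X$.

By assumption, there is an orthogonal $R$ commuting with $\cS$ such that $RF=X^TF$. Replacing $X$ by $XR$ preserves (\ref{exact}) and makes $X$ block diagonal on $F\oplus F^\perp$. Its second block is the required random matrix.
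\end{proof}

\begin{lemma}\label{lem:comm}
If $n\ge4$, $\dim\cS=3$ and $\cS$ is commutative, then $\cS$ is not exact.
\end{lemma}
\begin{proof}
Suppose that $\cS=\spn\{I,H,K\}$ is exact, with $H,K$ diagonal. The points $z_j=(H_{jj},K_{jj})$ are not collinear. Lemma \ref{lem:comp} allows us to delete one copy of any vertex of their convex hull. Let $z_1,z_2,z_3$ be distinct vertices. Since $z_4$ cannot lie on all three lines that they determine, one of these three deletions leaves points that are not collinear. Repeating this, we may assume $n=4$.

Now $\cS=\{\Diag(h):\nu^Th=0\}$ for some $\nu\ne0$ with $\sum_j\nu_j=0$. Let $x_1,\dots,x_4$ be the columns of $X$.

\emph{Case 1: $\nu$ has two nonzero entries.} We may take $\nu=(0,0,1,-1)^T$, so that $e_1e_1^T,e_2e_2^T\in\cS$. Put $u_i=\frac12e_i+\frac{\sqrt3}2e_{i+2}$ for $i=1,2$, and
\[
P_1=\tfrac23e_1e_1^T+\tfrac13e_2e_2^T,\qquad P_2=\tfrac23u_1u_1^T+\tfrac13u_2u_2^T,\qquad P_3=P_4=\tfrac12(I-P_1-P_2).
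\]
Since $\lambda_{\max}(P_1+P_2)=1$, condition (\ref{columns}) holds. Exactness gives $\E\,x_jx_j^T=P_j$ for $j=1,2$. Hence $x_1=\alpha_1e_1+\alpha_2e_2$ and $x_2=\beta_1u_1+\beta_2u_2$, where $\alpha,\beta$ are orthonormal in $\R^2$. Then $\alpha_1^2+\beta_1^2=1$ always, whereas its expectation must be $4/3$.

\emph{Case 2: $\nu$ has at least three nonzero entries.} After relabelling and a change of sign, $\nu_1,\nu_3>0>\nu_2$. Let $(\theta_1,\dots,\theta_4)=(0,\pi/4,\pi/2,9\pi/8)$, and define
\[
b_j=(\cos\theta_j,\sin\theta_j),\qquad u_j=\left(\cos\tfrac{\theta_j}2,\sin\tfrac{\theta_j}2,0,0\right)^T,\qquad w_1=w_2=e_3,\quad w_3=w_4=e_4.
\]
No two of the $u_j$ are orthogonal. With $\Pi=\Diag(1,1,0,0)$, the double angle formulas give
\begin{equation}\label{bloch}
\sum_jt_jb_j=0\quad\Longrightarrow\quad\sum_jt_ju_ju_j^T=\tfrac12\Big(\sum_jt_j\Big)\Pi.
\end{equation}
The chords $[b_1,b_2]$ and $[-b_3,-b_4]$ of the unit circle cross. So there are $t_j>0$ with $t_1+t_2=t_3+t_4=1$ and $\sum_jt_jb_j=0$. By (\ref{bloch}), the matrices $P_j=t_ju_ju_j^T+(1-t_j)w_jw_j^T$ satisfy (\ref{columns}).

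Next use the relation $b_1-\sqrt2b_2+b_3=0$. Set $\tau_2=-\sqrt2/\nu_2$, take $\tau_4>0$ small, and solve $\sum_j\nu_j\tau_jb_j=0$ for $\tau_1,\tau_3$. Then $\nu_1\tau_1$ and $\nu_3\tau_3$ are close to $1$. Hence all $\tau_j$ are positive, and so is $\gamma=\frac12\sum_j\nu_j\tau_j$. Choose $\tau_j'>0$ with $\nu_1\tau_1'+\nu_2\tau_2'=\nu_3\tau_3'+\nu_4\tau_4'=\gamma$, and put
\[
T_j=\tau_j(\Pi-u_ju_j^T)+\tau_j'(I-\Pi-w_jw_j^T)\succeq0,\qquad f(X)=\sum_jx_j^TT_jx_j.
\]
By (\ref{bloch}), $\sum_j\nu_jT_j=\gamma I$. If scalars $m_j$ satisfy $\sum_j\nu_jm_j=\gamma$, then $\sum_je_je_j^T\otimes(T_j-m_jI)\in\cS\otimes\Sy^4$. Thus $f$ has the form (\ref{form}) with $\cH=\cS$. It vanishes on the family given by $(P_j)$, because $T_jP_j=0$.

If $f(X)=0$ for an orthogonal $X$, then $x_j=\alpha_ju_j+\beta_jw_j$ for all $j$. Linear independence gives $\alpha_i\ne0$ for some $i\in\{1,2\}$ and $\alpha_j\ne0$ for some $j\in\{3,4\}$. But then $x_i^Tx_j=\alpha_i\alpha_ju_i^Tu_j\ne0$. So $f$ is positive on $\St(4,4)$, and Lemma \ref{lem:exact} contradicts exactness.
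\end{proof}

\begin{lemma}\label{lem:block}
Let $\cH\subset\Sy^2$ be two-dimensional with $I_2\notin\cH$. Then $\cH$ is not exact on $\St(n,2)$ for any $n\ge3$.
\end{lemma}
\begin{proof}
The space $\cH$ contains a nonzero traceless matrix. After a rotation, it is therefore spanned by $K=e_1e_2^T+e_2e_1^T$ and $H=\Diag(h_1,h_2)$ with $h_1<h_2$. Take $\lambda>1$ so close to $1$ that
\[
(\alpha_1,\beta_1)=\frac{\lambda h_2-h_1}{\lambda^2-1}(1,\lambda),\qquad
(\alpha_2,\beta_2)=\frac{h_2-\lambda h_1}{\lambda^2-1}(\lambda,1)
\]
have positive entries. The difference of these two points is $(h_1,h_2)$. Let $(\alpha,\beta)$ be their midpoint, and put $\lambda_1=\lambda$, $\lambda_2=1/\lambda$. For $X=[x,y]$ define
\[
f(X)=\sum_{i=1}^2\Big[\alpha_i\big(x_i-\sqrt{\lambda_i/2}\,y_3\big)^2+\beta_i\big(y_i-x_3/\sqrt{2\lambda_i}\big)^2\Big]+\sum_{i\ge4}(\alpha x_i^2+\beta y_i^2).
\]
With $Q=\Diag(\frac12,-\frac12,0,\dots,0)$, expanding the squares gives
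\[
f(X)=\alpha\|x\|^2+\beta\|y\|^2+\tr(HX^TQX)-\sum_{i=1}^2\sqrt{2\alpha_i\beta_i}\,(x_iy_3+x_3y_i).
\]
The last sum is $\tr(KX^TQ'X)$ for a symmetric $Q'$, so $f$ has the form (\ref{form}).

The zeros of $f$ form a plane of matrices $X(\xi,\eta)$, parametrized by $\xi=x_3$ and $\eta=y_3$. They satisfy
\[
X(\xi,\eta)^TX(\xi,\eta)=\begin{pmatrix}\xi^2+\gamma\eta^2&2\xi\eta\\2\xi\eta&\gamma\xi^2+\eta^2\end{pmatrix},\qquad\gamma=\frac{\lambda+\lambda^{-1}}2>1.
\]
This is never $I_2$, so $f$ is positive on $\St(n,2)$.

Let $c=(1+\gamma)^{-1/2}$ and $Z=X(c,0)+\mathrm iX(0,c)$. Apart from trailing zeros, the columns of $Z$ are
\[
c\big(\mathrm i\sqrt{\lambda/2},\ \mathrm i/\sqrt{2\lambda},\ 1\big)^T\qquad\text{and}\qquad c\big(1/\sqrt{2\lambda},\ \sqrt{\lambda/2},\ \mathrm i\big)^T.
\]
They are orthonormal in $\mathbb C^n$, so $Z^*Z=I_2$ and $ZZ^*\preceq I_n$. Taking real parts shows that $X(c,0),X(0,c)$ is a relaxed family. Since $f$ vanishes on it, Lemma \ref{lem:exact} applies.
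\end{proof}

\begin{lemma}\label{lem:couple}
Suppose that $e_1$ spans the eigenspace of the largest eigenvalue of some $H\in\cS$. Suppose also that some $K\in\cS$ has first column $(K_{11},w^T)^T$ with $w\ne0$. Let $\cS'$ be the compression of $\cS$ to $e_1^\perp$. Then $\cS$ is not exact in either of these cases:
\begin{itemize}
\item[(a)] $n=3$ and $\cS'=\Sy^2$;
\item[(b)] $n=4$, $\cS'$ is the space of diagonal matrices, and $w$ is a multiple of $(1,0,0)^T$.
\end{itemize}
\end{lemma}
\begin{proof}
Assume exactness. For an orthogonal $R$ of order $n-1$, apply (\ref{exact}) to the relaxed family $1\oplus(I/\sqrt2)$, $0\oplus(R/\sqrt2)$. As in Lemma \ref{lem:comp}, $X^Te_1=\pm e_1$. Replacing $X$ by $-X$ where necessary, we have $X=1\oplus Y$, with
\[
\E\,YSY^T=\tfrac12(S+RSR^T)\quad\forall S\in\cS',\qquad \E\,Yw=w/\sqrt2 .
\]
In both cases we obtain a contradiction by proving $\E\,w^TYw\le\|w\|^2/2$.

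(a) Choose coordinates in which $w$ is a multiple of $(1,1)^T$, and let $R=\Diag(1,-1)$. The choice $S=e_1e_1^T$ forces $Y\in\{\pm I,\pm R\}$. The choice $S=e_1e_2^T+e_2e_1^T$ shows that $Y\in\{\pm I\}$ has probability $1/2$. Since $w^TRw=0$, the bound follows.

(b) Let $Re_j=e_{j+1}$, with indices modulo $3$. The choice $S=e_je_j^T$ gives $Ye_j=\alpha_je_j+\beta_je_{j+1}$ and $\E\,\alpha_j^2=1/2$. Orthogonality says that $\beta_j\alpha_{j+1}=0$ for all $j$. So either all $\beta_j$ vanish or all $\alpha_j$ vanish. Thus $\alpha_1\in\{0,\pm1\}$ and $\E\,\alpha_1\le1/2$.
\end{proof}

These obstructions cover all remaining spaces. The matrix S-lemma of \cite{YX} is the case $\dim\cH=1$ of the following theorem.

\begin{theorem}[Sharp matrix S-lemma]\label{thm:S}
Let $n\ge p$ and let $\cH$ be a linear subspace of $\Sy^p$. The following are equivalent.
\begin{itemize}
\item[(i)] For every form $f$ as in (\ref{form}), the system $f(X)<0$, $X^TX=I_p$ is unsolvable if and only if $f$ has a certificate.
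\item[(ii)] $\dim\cS(\cH)\le2$, or $n=2$, or $n=3$ and $\cH$ is commutative.
\end{itemize}
\end{theorem}
\begin{proof}
A certificate always implies unsolvability. So Lemmas \ref{lem:exact} and \ref{lem:suff} show that (ii) implies (i). If $\cH$ is commutative, the converse follows from Lemma \ref{lem:comm}, applied to a three-dimensional subspace of $\cS(\cH)$ containing $I_n$.

It remains to exclude a noncommutative exact space $\cS$ with $n\ge3$. Take one with $n\ge3$ as small as possible. Passing to a subspace, we may assume $\dim\cS=3$. Choose $H\in\cS$ with the largest possible number of distinct eigenvalues. Denote them by $h_1>\dots>h_m$ and their eigenspaces by $E_1,\dots,E_m$. Write $\cS=\spn\{I,H,K\}$, and let $K_{ij}$ be the corresponding blocks of $K$.

By the choice of $H$, no eigenvalue splits: for small $t$, the matrix $H+tK$ has a single eigenvalue near $h_i$, of multiplicity $\dim E_i$. First-order perturbation theory then gives $K_{ii}=k_iI$ for scalars $k_i$.

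\emph{Step 1: exactly one block $K_{ij}$ with $i<j$ is nonzero.} At least one is nonzero, since $HK\ne KH$. This settles $m=2$, so let $m\ge3$. The compressions to $E_1^\perp$ and $E_m^\perp$ are exact by Lemma \ref{lem:comp}. If both are commutative, only $K_{1m}$ can be nonzero.

Otherwise, replacing $H$ by $-H$ if necessary, the compression to $E_1^\perp$ is noncommutative. Minimality of $n$ forces $\dim E_1^\perp=2$. Thus $m=3$, $K_{23}\ne0$, and this compression is $\Sy^2$. If $n=3$, Lemma \ref{lem:couple}(a) gives $K_{12}=K_{13}=0$.

If $n\ge4$, the compression to $E_3^\perp$ is commutative by minimality, so $K_{12}=0$. Suppose that the vector $K_{13}\in E_1$ is nonzero. Its orthogonal complement in $E_1$ has dimension $n-3\ge1$, and $H+tK$ acts there as the scalar $\lambda=h_1+tk_1$. On the complementary three-dimensional space, $H+tK-\lambda I$ has determinant
\[
-t^2\|K_{13}\|^2(h_2+tk_2-\lambda),
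\]
which is nonzero for small $t\ne0$. So $\lambda$ has multiplicity $n-3<\dim E_1$, a contradiction. Hence $K_{13}=0$.

\emph{Step 2: the form of $\cS$.} Let $K_{ij}$, $i<j$, be the nonzero block. Its singular value decomposition splits $H+tK$ on $E_i\oplus E_j$ into blocks
\[
\begin{pmatrix}h_i+tk_i&t\sigma\\t\sigma&h_j+tk_j\end{pmatrix},\qquad\sigma>0,
\]
and possibly scalar blocks $h_i+tk_i$ or $h_j+tk_j$. For $t\ne0$, both eigenvalues of the displayed block are strictly monotone in $\sigma\ge0$. Since no eigenvalue splits, all the values $\sigma$ agree and no scalar blocks occur in $E_i\oplus E_j$. On a $2\times2$ block, $I,H,K$ form a basis of $\Sy^2$. Therefore
\[
\cS=\{(S\otimes I_k)\oplus\Diag(\varphi_1(S),\dots,\varphi_r(S)):\ S\in\Sy^2\},\qquad n=2k+r,
\]
where the $\varphi_l$ are linear functionals with $\varphi_l(I_2)=1$.

If $n=3$, then $k=r=1$. Let $n\ge4$. The space $E_1$ is either a common eigenspace of $\cS$ or the space $e_1\otimes\R^k$. In both cases Lemma \ref{lem:comp} lets us delete a line of $E_1$. By minimality the result is commutative, so no $2\times2$ block survives. Hence $k=1$, and $E_1$ is a line inside the unique $2\times2$ block.

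\emph{Step 3: the contradiction.} If all $\varphi_l$ coincide, then $\cS=\cS(\ker\varphi_1)$. This is not exact by Lemmas \ref{lem:exact} and \ref{lem:block}. So we may assume $\varphi_1\ne\varphi_2$, and then $n\ge4$. The compression to $E_1^\perp$ is
\[
\cS'=\{\Diag(v^TSv,\varphi_1(S),\dots,\varphi_r(S)):\ S\in\Sy^2\},
\]
where $v$ is the second unit eigenvector of the $2\times2$ block of $H$.

As $v$ varies, the functionals $S\mapsto v^TSv$ trace a circle in the affine plane $\{\varphi:\varphi(I_2)=1\}$. Rotate the block of $H$ slightly, staying in $\cS$, so that this functional is off the line through $\varphi_1$ and $\varphi_2$. The largest eigenvalue remains simple, and its eigenvector remains in the block. Now $\dim\cS'=3$, and $\cS'$ is exact by Lemma \ref{lem:comp}. Lemma \ref{lem:comm} forces $n-1=3$. But then Lemma \ref{lem:couple}(b) shows that $\cS$ is not exact.
\end{proof}

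\begin{theorem}\label{thm:dual}
Fix $n\ge p$ and $G_1,G_2\succ0$. Then $v_P=v_D$ for all $A\succ0$ and $B\in\Sy^n$ if and only if one of the following holds:
\begin{itemize}
\item[(a)] $G_2$ is a multiple of $G_1$;
\item[(b)] $n=p$ and $I_p,G_1,G_2$ are linearly dependent;
\item[(c)] $n=2$;
\item[(d)] $n=3$ and $G_1G_2=G_2G_1$.
\end{itemize}
In every other case, there is a positive gap for some $A,B\succ0$.
\end{theorem}
\begin{proof}
The list is condition (ii) of Theorem \ref{thm:S} for $\cH=\spn\{G_1,G_2\}$. If it holds, $v_PD-N$ has a certificate, so $v_D=v_P$.

Otherwise $\cH$ is not exact. Separation gives a relaxed family $\cX$ and a form
\[
f(X)=\tr(G_1X^TQ_1X)+\tr(G_2X^TQ_2X)\quad\text{with}\quad f[\cX]<\min_{\St(n,p)}f .
\]
Adding a multiple of $I_n$ to $Q_1$ shifts both sides equally, so we may assume that the minimum is $0$. For large $t$, the matrices $A=Q_1+tI_n/\tr G_1$ and $B=-Q_2+tI_n/\tr G_2$ are positive definite. The forms $D-N$ and $f$ agree on all relaxed families, and in particular on $\St(n,p)$. By Lemma \ref{lem:sdp}, $v_P=1<v_D$.
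\end{proof}

\section{The size of the Lagrangian duality gap for (GRS2)}
In this section $B\succeq0$, so $\sqrt N$ is a seminorm. By the triangle and Cauchy--Schwarz inequalities, for $\alpha_l,\beta_l\ge0$,
\begin{equation}\label{cs}
N(Y_l)\le\alpha_l\beta_l\ \ \forall l\quad\Longrightarrow\quad N\Big(\sum_lY_l\Big)\le\Big(\sum_l\alpha_l\Big)\Big(\sum_l\beta_l\Big).
\end{equation}

\subsection{An approximate matrix S-lemma for arbitrary weights}
After orthogonal changes of coordinates, $A=\Diag(a)$ and $G_1=\Diag(g)$, with $a_1\le\dots\le a_n$ and $g_1\ge\dots\ge g_p$. Then $D(X)=\sum_{i,j}a_ig_jX_{ij}^2$. Define
\[
c_0=\sum_{j=1}^pa_jg_j,\qquad c_k=(a_{k+1}-a_k)g_k\quad(1\le k<p),\qquad
\omega(U)=\sum_{i<j}(c_i+\dots+c_{j-1})U_{ij}^2 .
\]
We split an $n\times p$ matrix as $X=L+\Delta+U$, into its entries with $i>j$, $i=j$ and $i<j$. The denominator may put almost no weight on $U$. The first lemma shows that $U$ is nevertheless controlled by $L$.

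\begin{lemma}\label{lem:flow}
Every relaxed family $X_k=L_k+\Delta_k+U_k$ satisfies $D[\cX]\ge c_0$ and $\sum_k\omega(U_k)\le\sum_kD(L_k)$.
\end{lemma}
\begin{proof}
The matrix $Z_{ij}=\sum_k(X_k)_{ij}^2$ has column sums $1$ and row sums at most $1$. Complete it to a doubly stochastic matrix. The Birkhoff--von Neumann theorem and the rearrangement inequality then give $D[\cX]\ge c_0$. For $1\le m<p$,
\[
\sum_{i\le m<j}Z_{ij}\le m-\sum_{i,j\le m}Z_{ij}=\sum_{j\le m<i}Z_{ij}.
\]
Multiply by $c_m$ and sum over $m$. The left side becomes $\sum_k\omega(U_k)$. On the right, the coefficient of $Z_{ij}$ is $\sum_{j\le m<\min(i,p)}c_m\le a_ig_j$.
\end{proof}

In the next three lemmas we assume that
\begin{equation}\label{hyp}
N(X)\le D(X)\qquad\forall X\in\St(n,p).
\end{equation}
For $T\subseteq\{1,\dots,p-1\}$, put $\tau(T)=c_0+\sum_{k\in T}c_k$. Call $\{i,\dots,j\}\subseteq\{1,\dots,p\}$ a \emph{$T$-interval} if $i,\dots,j-1\in T$. The second step of the next proof uses a doubling decomposition familiar from weighted Hardy inequalities.

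\begin{lemma}\label{lem:hardy}
Let $U$ be strictly upper triangular, with $U_{ij}=0$ unless $\{i,\dots,j\}$ is a $T$-interval. Then $N(U)\le8\tau(T)\|U\|^2$.
\end{lemma}
\begin{proof}
Let $b(\cI)$ and $h(\cJ)$ be the largest eigenvalues of the principal submatrices of $B$ on $\cI$ and of $G_2$ on $\cJ$, with $b(\emptyset)=0$. Since $B\succeq0$, the function $b$ is monotone and subadditive. If $Y$ is supported on $\cI\times\cJ$, then
\begin{equation}\label{rect}
N(Y)\le b(\cI)h(\cJ)\|Y\|^2.
\end{equation}

\emph{Step 1.} Take pairwise disjoint $T$-intervals, each cut into a nonempty initial part $\cI_l$ and a nonempty final part $\cJ_l$. We claim that
\begin{equation}\label{pack}
\sum_lb(\cI_l)h(\cJ_l)\le\tau(T).
\end{equation}
Consider one interval, numbered $1,\dots,m$ for the moment. Let $u$ and $v$ be unit eigenvectors for $b(\cI_l)$ and $h(\cJ_l)$, extended by zeros. By counting dimensions, we can successively choose orthonormal bases $u,u_1,\dots,u_{m-1}$ and $v,v_{m-1},\dots,v_1$ with
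\[
u_k\in\spn\{e_1,\dots,e_{k+1}\},\qquad v_k\in\spn\{e_k,\dots,e_m\}.
\]
The matrix $O_l=uv^T+\sum_ku_kv_k^T$ is orthogonal, maps $v$ to $u$, and vanishes below its first subdiagonal.

Insert the blocks $O_l$ into $J=[e_1,\dots,e_p]\in\St(n,p)$, in place of the corresponding identity blocks. Call the result $X$. Column $j$ of $X$ is supported on rows $i\le j+1$ if $j\in T$, and on rows $i\le j$ otherwise. Hence $D(X)\le\tau(T)$.

Let $Y_l$ be the part of $X$ on $\cI_l\times\cJ_l$. The submatrix of $G_2$ on $\cJ_l$ dominates $h(\cJ_l)vv^T$, and $Y_lv=u$. So $N(Y_l)\ge b(\cI_l)h(\cJ_l)$.

Now multiply each row group $\cI_l$ and each column group $\cJ_l$ by its own independent uniform random sign. The new matrix $X'$ lies in $\St(n,p)$ and has $D(X')=D(X)$. Cross terms between different blocks have mean zero. By (\ref{hyp}),
\[
\sum_lN(Y_l)\le\E\,N(X')\le D(X)\le\tau(T),
\]
which proves (\ref{pack}).

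\emph{Step 2.} Consider a maximal $T$-interval, again numbered $1,\dots,m$. Put $\beta_k=b(\{1,\dots,k\})$, so $\beta_0=0$. Starting from $k_0=0$, let $k_{l+1}$ be the first $k>k_l$ with $\beta_k>2\beta_{k_l}$, or $m$ if there is none. Stop on reaching $m$. Let $\cJ_l=\{k_l+1,\dots,k_{l+1}\}$, and let $U_l$ be the part of $U$ in these columns.

The matrix $U_l$ is supported on the rows $1,\dots,k_{l+1}-1$ of the interval. So (\ref{rect}) gives $N(U_l)\le2\beta_{k_l}h(\cJ_l)\|U_l\|^2$. In particular, $N(U_0)=0$. For $l\ge1$ with $k_l<m$,
\[
\beta_{k_l}\le\beta_{k_{l-1}}+b(\cJ_{l-1})\le\tfrac12\beta_{k_l}+b(\cJ_{l-1}).
\]
Therefore $N(U_l)\le4b(\cJ_{l-1})h(\cJ_l)\|U_l\|^2$.

Do this in every maximal $T$-interval. The intervals $\cJ_{l-1}\cup\cJ_l$ with $l$ even are pairwise disjoint, and so are those with $l$ odd. By (\ref{pack}), the sum of all products $b(\cJ_{l-1})h(\cJ_l)$ is at most $2\tau(T)$. The lemma follows from (\ref{cs}).
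\end{proof}

\begin{lemma}\label{lem:up}
Every strictly upper triangular $U$ satisfies $N(U)\le32c_0\|U\|^2+64p\,\omega(U)$.
\end{lemma}
\begin{proof}
For $s\ge0$, put $r_s=2^sc_0/p$ and $T_s=\{1\le k<p:c_k\le r_s\}$. Assign the entry $(i,j)$ to the least $s$ for which $\{i,\dots,j\}$ is a $T_s$-interval. This splits $U$ as $\sum_sU_s$. An entry assigned to $s\ge1$ has $c_i+\dots+c_{j-1}>r_s/2$. Hence
\[
\sum_sr_s\|U_s\|^2\le\frac{c_0}p\|U\|^2+2\omega(U).
\]
Summing geometric series, we also get
\[
\sum_s\frac{\tau(T_s)}{r_s}=2p+\sum_{k=1}^{p-1}\ \sum_{s:\,r_s\ge c_k}\frac{c_k}{r_s}\le4p.
\]
By Lemma \ref{lem:hardy}, $N(U_s)\le(8\tau(T_s)/r_s)\cdot r_s\|U_s\|^2$. Now apply (\ref{cs}).
\end{proof}

\begin{lemma}\label{lem:low}
Every diagonal $\Delta$ and every strictly lower triangular $L$ satisfy
\[
N(\Delta)\le c_0\max_j\Delta_{jj}^2,\qquad N(L)\le384c_0\|L\|^2+132p\,D(L).
\]
\end{lemma}
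\begin{proof}
Diagonal matrices with diagonal entries $\pm1$ lie in $\St(n,p)$ and have $D=c_0$. The first bound follows from (\ref{hyp}) and the convexity of $N$.

For the second, we may assume $\|L\|=1/4$. We complete $L$ to a point of $\St(n,p)$. For $S\in\Sy^p$, let $\Theta(S)$ be the upper triangular matrix with $\Theta(S)+\Theta(S)^T=S$. Then $\|\Theta(S)\|\le\|S\|/\sqrt2$. With $J=[e_1,\dots,e_p]$, consider the map
\[
V\longmapsto-L^TJ-\Theta\big((L+JV)^T(L+JV)\big)
\]
on upper triangular $p\times p$ matrices with $\|V\|\le1/2$. Since $L$ and $JV$ have disjoint supports, the image has norm at most
\[
\tfrac14+\tfrac1{\sqrt2}\left(\tfrac1{16}+\tfrac14\right)<\tfrac12 .
\]
Brouwer's theorem gives a fixed point $V$. Adding the fixed point equation to its transpose shows that $X=J+L+JV$ satisfies $X^TX=I_p$.

We have $X=L+\Delta+U$ with $\|U\|\le1/2$ and $|\Delta_{jj}|\le1$. The entries of column $j$ with $i\le j$ contribute at most $a_jg_j$ to $D(X)$. So $N(X)\le D(X)\le c_0+D(L)$. Lemma \ref{lem:flow}, applied to $X$ alone, gives $\omega(U)\le D(L)$. Then Lemma \ref{lem:up} gives $N(U)\le8c_0+64p\,D(L)$. By (\ref{cs}),
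\[
N(L)\le4N(X)+4N(\Delta)+2N(U)\le24c_0+132p\,D(L).
\]
Since $24=384\|L\|^2$, this is the required bound.
\end{proof}

\begin{theorem}[Approximate matrix S-lemma]\label{thm:upper}
Let $A,G_1,G_2\succ0$ and $B\succeq0$. If the system $D(X)-N(X)<0$, $X^TX=I_p$ is unsolvable, then $1000p\,D-N$ has a certificate. Moreover, for all such data, whether or not this system is solvable,
\[
v_P\le v_D\le\min\{\kappa,\,1000p\}\,v_P,\qquad \kappa=\frac{\lambda_{\max}(G_1^{-1}G_2)}{\lambda_{\min}(G_1^{-1}G_2)}.
\]
\end{theorem}
\begin{proof}
Unsolvability is condition (\ref{hyp}). Since $\frac57+\frac14+\frac1{28}=1$, inequality (\ref{cs}) and Lemmas \ref{lem:up} and \ref{lem:low} give, for every $X=L+\Delta+U$,
\[
N(X)\le\tfrac75N(L)+4N(U)+28N(\Delta)\le538c_0\|X\|^2+185p\,D(L)+256p\,\omega(U).
\]
Sum this over a relaxed family. Using $\sum_k\|X_k\|^2=p$ and Lemma \ref{lem:flow}, we get
\[
N[\cX]\le(538+185+256)\,p\,D[\cX]\le1000p\,D[\cX].
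\]
Lemma \ref{lem:sdp} provides the certificate. Applying this with $\mu A$ in place of $A$, for every $\mu>v_P$, gives $v_D\le1000p\,v_P$.

Finally, $\alpha G_1\preceq G_2\preceq\kappa\alpha G_1$ with $\alpha=\lambda_{\min}(G_1^{-1}G_2)$. Let $v_1$ be the common primal and dual value when $G_2$ is replaced by $\alpha G_1$, as in Theorem \ref{thm:dual}(a). Since $B\succeq0$, we have $v_D\le\kappa v_1\le\kappa v_P$.
\end{proof}

\subsection{An example with a duality ratio of order $p$}
The factor $p$ is needed even for very simple data.

\begin{theorem}\label{thm:lower}
For all $n\ge p\ge3$, the supremum of $v_D/v_P$ is at least $\lfloor(p-1)/2\rfloor$. This holds already for diagonal $A,G_1,G_2\succ0$ and $B\succeq0$ of rank one.
\end{theorem}
\begin{proof}
Let $m=\lfloor(p-1)/2\rfloor$, $q=2m+1$ and $0<\theta<1$. Put
\[
w=\sum_{l=1}^m\theta^le_{2l-1},\qquad u=\sum_{l=1}^m\theta^{-l}e_{2l-1},\qquad d_{2l-1}=d_{2l}=\tfrac12\theta^{2l}\quad(1\le l\le m).
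\]
Take $B=ww^T$ and, for now, $G_2=e_qe_q^T$. For small $t,\varepsilon>0$, set
\[
a_1=1,\qquad a_{k+1}=\begin{cases}a_kd_k/\varepsilon,&k<q,\\a_k/\varepsilon^2,&k\ge q,\end{cases}\qquad g_j=\varepsilon/a_j .
\]
Let $G_1=\Diag(g)$ and $A=\Diag(a)+t^2I_n/\tr G_1$. Then $D(X)=t^2+\sum_{i,j}a_ig_jX_{ij}^2$ on $\St(n,p)$, and similarly on relaxed families. As $\varepsilon\to0$,
\[
a_ig_j\longrightarrow\begin{cases}0,&i\le j,\\d_j,&i=j+1\le q,\\+\infty,&\text{otherwise.}\end{cases}
\]
Call the positions of the third kind \emph{forbidden}.

\emph{The primal value.} Take maximizers converging to some $X$ along a sequence $\varepsilon\to0$. If $X$ has a nonzero forbidden entry, their objective values tend to $0$. Otherwise, the leading $q\times q$ block of $X$ is orthogonal and vanishes below its first subdiagonal.

In this case put $\rho_k=|X_{k+1,k}|$. An entry of an orthogonal matrix equals its complementary minor up to sign. Deleting row $k$ and column $q$ of the block leaves a block triangular matrix. One of its diagonal blocks is a contraction, and the other is triangular with diagonal entries $\pm\rho_k,\dots,\pm\rho_{q-1}$. Hence $|X_{kq}|\le\rho_k\cdots\rho_{q-1}$.

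In particular, $y_l=|X_{2l-1,q}|$ satisfies $y_l\le\rho_{2l-1}\rho_{2l}\le1$. It follows that
\[
N(X)\le\Big(\sum_l\theta^ly_l\Big)^2\le\sum_l\theta^ly_l\Big(\theta^l+2\sum_{l'>l}\theta^{l'}\Big)
\le\frac{1+\theta}{1-\theta}\sum_l\theta^{2l}y_l\le\frac{1+\theta}{1-\theta}\sum_{k<q}d_k\rho_k^2 .
\]
Therefore
\begin{equation}\label{primal}
\limsup_{\varepsilon\to0}v_P\le\frac{1+\theta}{1-\theta}.
\end{equation}

\emph{The dual value.} Work in the first $q$ coordinates. Factor $I_q-tuu^T=RR^T$, where $R=[r_1,\dots,r_q]$ is upper triangular with positive diagonal. Then $R=I_q+O(t)$, $\|r_j\|\le1$, and $\|r_j\|^2=1-tu_j^2+O(t^2)$. Put
\[
\phi_j=\sum_{i\le j}(1-\|r_i\|^2)=t\sum_{i\le j}u_i^2+O(t^2).
\]
For small $t$ we have $0\le\phi_j\le1$. Taking traces in the factorization gives $\phi_q=t\|u\|^2$.

Let $z_j=r_j/\|r_j\|$ for $j\le q$ and $z_{q+1}=u/\|u\|$, extended by zeros to $\R^n$. Define
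\[
P_j=(1-\phi_j)z_jz_j^T+\phi_jz_{j+1}z_{j+1}^T\quad(j\le q),\qquad P_j=e_je_j^T\quad(q<j\le p).
\]
On the first $q$ coordinates, $\sum_{j\le q}P_j=RR^T+tuu^T=I_q$. So (\ref{columns}) holds. The resulting relaxed family $\cX$ does not depend on $\varepsilon$ and vanishes at all forbidden positions. Also, $(P_j)_{j+1,j+1}\le\phi_j$ for $j<q$. Thus
\[
N[\cX]=w^TP_qw\ge t(w^Tu)^2=tm^2,\qquad
\lim_{\varepsilon\to0}D[\cX]\le t^2+\sum_{j<q}d_j\phi_j\le\frac{tm}{1-\theta^2}+O(t^2).
\]
Lemma \ref{lem:sdp} and (\ref{primal}) now give
\[
\liminf_{t\to0}\ \liminf_{\varepsilon\to0}\ \frac{v_D}{v_P}\ge m(1-\theta)^2.
\]
The right side tends to $m$ as $\theta\to0$.

For fixed $\theta,t,\varepsilon$, both $v_P$ and $v_D$ are positive. They are continuous in $G_2$, being maxima over compact sets. So $G_2$ may be replaced by $e_qe_q^T+\delta I_p\succ0$ with an arbitrarily small change in the ratio.
\end{proof}

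\section{Conclusion}
We have determined all spaces of weights for which the matrix S-lemma is valid. For $n\ge4$ and $n>p$, scaling and the redundant constraint close the gap of (GTRP2) for all data exactly when the two weights are proportional. For arbitrary weights and $B\succeq0$, the same dual overestimates the optimal value by a factor whose worst case lies between $\lfloor(p-1)/2\rfloor$ and $1000p$. We have not optimized the constant. Its best value is left open, as is the question whether polynomially many further redundant constraints can reduce the order $p$.

\end{document}
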